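# Minimax Estimation for Generalized Liquid Association Analysis under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized liquid association analysis uses a sparse, low-rank moment tensor to describe how the association of two data modalities changes with a third. Li, Zeng and Zhang (2023) estimated this tensor with error of order $\tau=\sqrt{s_1s_2s_3\log p/n}$, where $s_k$ is the sparsity of modality $k$, provided the signal exceeds a multiple of $\tau$. We keep this signal condition, weaken their tail conditions to a variance bound on each entry, and give a polynomial-time estimator whose error depends only on the variance along the true subspaces. The new bound is never of larger order than $\tau$. When the ranks and the projected variances are bounded, it is of order $\sqrt{(s_1+s_2+s_3)\log p/n}$. We prove that the bound is minimax optimal, and that the minimax error jumps back to $\tau$ once the signal falls below a small multiple of $\tau$. For binary data, the planted clique hypothesis implies that efficient estimators need nearly the same signal.

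**Key Words:** Liquid association; Median of means; Minimax lower bound; Planted clique; Sparse Tucker decomposition.

## 1 Introduction

### 1.1 Motivation and problem formulation

Studies that measure several types of data on the same subjects often ask whether the relation between two of them depends on a third. For $X\in\mathbb R^{p_1}$, $Y\in\mathbb R^{p_2}$ and $Z\in\mathbb R^{p_3}$, Li, Zeng and Zhang (2023), henceforth LZZ, extended the liquid association of Li (2002) through the model
$$
\mathrm E(XY^\top\mid Z)=\Gamma_1f(\Gamma_3^\top Z)\Gamma_2^\top . \tag{1}
$$
Here the $\Gamma_k\in\mathbb R^{p_k\times r_k}$ are semi-orthogonal and $f$ is unknown. They reduced the analysis to estimating the tensor $\Delta=\mathrm E(X\circ Y\circ Z)$, its singular subspaces and its active variables from $n$ i.i.d. observations.

Suppose mode $k$ has at most $s_k$ active variables. Put $s=s_1s_2s_3$ and $p=p_1p_2p_3$, and let $\lambda$ be the smallest nonzero singular value of the three matricizations of $\Delta$. LZZ imposed two conditions.

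- (A1) Every $|X_iY_j|$ is at most $M$, and every $Z_l$ is sub-Gaussian with parameter $\sigma^2$.
- (A2) $\lambda\ge\max\{C\sqrt{s\log p/n},\,C'\}$.

Their main result, Theorem 2, bounds the tensor error and the subspace errors by a multiple of
$$
\sqrt{s_1s_2s_3\log p/n}, \tag{2}
$$
and shows that no inactive variable is selected. The failure probability is of order $p^{-\gamma}$ for a constant $\gamma>0$. Their Theorem 3 gives exact selection when every active slice of $\Delta$ has norm above a multiple of (2).

For fixed ranks, $\Delta$ has only $O(s_1+s_2+s_3)$ free parameters once its support is known. On the other hand, (A1) allows arbitrary dependence within a modality, and strong dependence is common in imaging and genomics. We ask which feature of this dependence determines the attainable error, and whether an estimator can adapt to it.

### 1.2 Related work

The closest sparse result is that of Zhang and Han (2019), for a tensor observed with i.i.d. standard Gaussian noise. They obtained the squared error $r_1r_2r_3+\sum_ks_k(r_k+\log p_k)$, with a matching lower bound and a separate subspace rate for each mode. Their signal condition is $\lambda\gtrsim\sqrt{s\log p}+\sum_ks_kr_k+\max_k\prod_{l\ne k}r_l$. We borrow their idea of projecting onto an estimated right singular space before thresholding. Their theory does not cover sample moment tensors, whose entries are dependent and non-Gaussian.

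The principle that the noise near the true subspaces should govern the error appears in the perturbation bound of Luo et al. (2021). For heavy tails, it is due to Zhang et al. (2025). They analyze truncated gradient descent using moments over a neighborhood of the true factors, and they allow infinite variance. Their factors are dense, and their general bound involves the condition number. Our bound uses the variance at the true subspaces only, handles sparsity, and has no condition number. Tang et al. (2026) and Oliveira et al. (2026) give optimal estimators of cumulant and moment tensors without sparse Tucker structure.

Our basic tool is a filter applied to block averages. It comes from the theory of sub-Gaussian mean estimation (Lugosi and Mendelson, 2019; Hopkins, 2020; Depersin and Lecué, 2022), in the form given by Diakonikolas et al. (2020) and Hopkins et al. (2020). Geometrically decreasing thresholds were used for regression by Ndaoud (2020), and our stopping rule follows Lepski (1991). The lower bounds build on the rare-event argument of Devroye et al. (2016) and on the reductions of Berthet and Rigollet (2013) and Wang et al. (2016).

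### 1.3 Proposal and contributions

We introduce a noise level $R$ and construct an estimator that attains it without knowing $R$ or the ranks. The assumptions are weaker than (A1) and (A2), up to the constant in (A2), and $R$ never exceeds a multiple of (2).

For example, let $s_1=s_2=s_3=m$, with bounded ranks and projected variances. The error then falls from $m^{3/2}\sqrt{\log p/n}$ to $m^{1/2}\sqrt{\log p/n}$. The slice norm needed for exact selection falls from $m^{3/2}\sqrt{\log p/n}$ to $\sqrt{\log p/n}$.

We also show that these results are sharp. Under finite variance, the minimax error has two phases. It is of order $R$ when the signal is above the level (2), and of order (2) when the signal is below it. Thus the signal condition is necessary regardless of computing power, unlike in Gaussian sparse tensor denoising. Within the class (A1), we obtain lower bounds that range from the additive rate to (2) as collinearity grows, together with a computational barrier.

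Section 2 defines $R$, Section 3 gives the estimator, and Section 4 states the theorems. Section 5 discusses limitations. All proofs are in the Supplementary Appendix.

## 2 Variance along the Association Subspaces

Let $T=X\circ Y\circ Z$, and assume $\Delta=\mathrm ET\neq0$. A subscript $k$ on a tensor denotes its mode-$k$ matricization. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $P_U$ is the projection onto $\mathrm{span}(U)$.

Let $\Delta_k$ have rank $r_k$ and smallest nonzero singular value $\lambda_k$, so that $\lambda=\min_k\lambda_k$. Let $U_k$ and $V_k$ contain its $r_k$ left and right singular vectors. The spans of $U_1,U_2,U_3$ are the three subspaces estimated in Theorem 2 of LZZ.

The set $I_k$ of nonzero rows of $\Delta_k$ satisfies $|I_k|\le s_k\le p_k$. Write $I=I_1\times I_2\times I_3$, and let $I_{-k}$ be the product of the two sets other than $I_k$. Put $r=r_1r_2r_3$ and $s_{-k}=s/s_k$, and use the same conventions for other triples.

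Fix $\delta\in(0,1)$ and $\omega>0$, and set
$$
K=\lceil1250\log(10p/\delta)\rceil,\qquad \tau=\omega\sqrt{sK/n}.
$$
We assume $n\ge K$ throughout. For a random vector $\xi$, let
$$
\nu(\xi)=\operatorname{tr}\mathrm{Cov}(\xi)+K\|\mathrm{Cov}(\xi)\|.
$$

**Definition 1.** *Let $\xi_0=(U_1^\top X)\otimes(U_2^\top Y)\otimes(U_3^\top Z)$, and let $\xi_{kj}\in\mathbb R^{r_k}$ be the $j$th row of $T_kV_k$. The projected noise level $R\ge0$ is given by*
$$
R^2=\frac1n\Big\{\nu(\xi_0)+\sum_{k=1}^3s_k\max_{1\le j\le p_k}\nu(\xi_{kj})\Big\}.
$$

In the rank-one case, $\xi_{1j}=\pm X_j(U_2^\top Y)(U_3^\top Z)$. This is the variable one would average to assess $X_j$ if the other two directions were known.

**Proposition 1.**

*(a) If every entry of $T$ has variance at most $\omega^2$, then $R\le3\tau$.*

*(b) If the covariance matrices of $\xi_0$ and of all $\xi_{kj}$ have norm at most $v$, then*
$$
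R^2\le 2v\Big\{r+\sum_ks_k(r_k+K)\Big\}\Big/n .
$$

*(c) Suppose the coordinates of $X,Y,Z$ have $L^6$ norm at most $L$. Suppose those of $U_1^\top X$, $U_2^\top Y$, $U_3^\top Z$ have $L^6$ norm at most $L\sqrt{\kappa_1}$, $L\sqrt{\kappa_2}$, $L\sqrt{\kappa_3}$, where $1\le\kappa_k\le s_k$. Then*
$$
R^2\le4rL^6\,(s_1\kappa_2\kappa_3+\kappa_1s_2\kappa_3+\kappa_1\kappa_2s_3)\,K/n .
$$

In (c), $\kappa_k$ measures collinearity within modality $k$. The choice $\kappa_k=s_k$ is always valid by Minkowski's inequality, and gives (2). For centered Gaussian modalities with bounded covariance eigenvalues, $\kappa_k=O(1)$ and the rate is additive.

## 3 Sparse Tensor Estimation

We first describe the filter $\mathrm{Fil}\{x_b\}$ of vectors $x_1,\dots,x_K$. Start with weights $w_b=1$, and repeat the following while $\sum_bw_b\ge0.8K$.

1. Record the weighted mean $m_w$ and the top eigenvalue $v_w$ of the weighted covariance matrix, both normalized by $\sum_bw_b$. Stop if $v_w=0$.
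2. For a unit top eigenvector $u$, put $z_b=\langle u,x_b-m_w\rangle^2$. Replace $w_b$ by $w_b(1-z_b/\max_{b':w_{b'}>0}z_{b'})$.

The filter returns the recorded mean with the smallest $v_w$. Each update sets a positive weight to zero, so there are at most $K$ rounds. Tensors are filtered as vectors.

Let $C_0=4000\sqrt{10}$, $C_1=960C_0$, and $e_t=2^{-t-2}C_1\tau$.

**Algorithm 1.** Filtered sparse Tucker decomposition.

**Input:** The data, the bounds $s_1,s_2,s_3,\omega$, the level $\delta$, and $t_{\max}\ge1$.

**Step 1, initialization:** Form $K$ disjoint blocks of $\lfloor n/K\rfloor$ observations, and let $\bar T^b$ be the average of $T$ over block $b$. Filter each entry of these averages separately, and set results of magnitude at most $e_0/(2\sqrt s)$ to zero. Accept the resulting tensor as $\widehat\Delta^{(0)}$. Let $\hat r_k$ be the number of singular values of $\widehat\Delta^{(0)}_k$ above $e_0$. Stop if some $\hat r_k=0$.

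**For** $t=1,\dots,t_{\max}$:

- **Step 2a:** For each $k$, let $\widehat V_k$ contain the top $\hat r_k$ right singular vectors of $\widehat\Delta_k^{(t-1)}$. Compute
$$
a_{kj}=\mathrm{Fil}\{(\bar T^b_k)_{[j,:]}\widehat V_k\},\qquad \widehat I_k^{(t)}=\{j:\|a_{kj}\|>e_t/(20\sqrt{s_k})\}.
$$
Let $\widehat A_k$ have rows $a_{kj}$ for $j\in\widehat I_k^{(t)}$, and zero rows elsewhere.
- **Step 2b:** Stop if some $\widehat A_k$ has rank below $\hat r_k$. Otherwise let $\widehat U_k$ be an orthonormal basis of its column space. With $\widehat U=\widehat U_1\otimes\widehat U_2\otimes\widehat U_3$, set
$$
\mathrm{vec}\,\widehat\Delta^{(t)}=\widehat U\,\mathrm{Fil}\{\widehat U^\top\mathrm{vec}\,\bar T^b\}.
$$
- **Step 2c:** Accept iteration $t$ if $\|\widehat\Delta^{(t)}-\widehat\Delta^{(t-1)}\|_F\le3e_t$. Otherwise stop.

**Output:** The tensor $\widehat\Delta$ and the bases $\widehat U_k$ of the last accepted iteration.

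The block averages are projected before they are filtered, so the accuracy reflects the projected variance. The projection is estimated from the same data, which adds an error proportional to $\tau/\lambda$ times the previous error. The signal condition makes this factor small, so the thresholds can be halved at each iteration. Step 2c limits the total movement after the thresholds have passed the unknown level $R$.

Counting exact singular value decompositions as polynomial-time operations, the cost is polynomial in $n$, $p$ and $t_{\max}$.

## 4 Theoretical Properties

We use two assumptions.

- (B1) $\mathrm{Var}(X_iY_jZ_l)\le\omega^2$ for all $i,j,l$.
- (B2) $\lambda\ge C_1\tau$.

**Theorem 1.** *Under (B1) and (B2), with probability at least $1-\delta$, we have $\hat r_k=r_k$ for all $k$, and:*

*(a) $\|\widehat\Delta-\Delta\|_F\le C_1\max(R,\,2^{-t_{\max}}\tau)$.*

*(b) $\|P_{\widehat U_k}-P_{U_k}\|_F\le\sqrt2\,C_1\max(R,\,2^{-t_{\max}}\tau)/\lambda_k$ for $k=1,2,3$.*

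*(c) Every iteration $1\le t\le t_{\max}$ with $2^{-t}\tau\ge R/6$ is accepted, and satisfies*
$$
\{j:\|(\Delta_k)_{[j,:]}\|\ge C_12^{-t}\tau/\sqrt{s_k}\}\subseteq\widehat I_k^{(t)}\subseteq I_k,\qquad k=1,2,3.
$$

*Under (B1) alone, $\|\widehat\Delta-\Delta\|_F\le C_1\tau$ with probability at least $1-\delta$.*

To compare with LZZ, take $\delta=p^{-\gamma}$, so that $K\asymp\log p$. Condition (A1) implies (B1) with $\omega=M\sigma$. Condition (A2) with a large enough constant implies (B2). It also implies $n\ge K$, because $\lambda\le M\sigma\sqrt s$. Since $R\le3\tau$, the choice $t_{\max}=1$ already gives the guarantees of their Theorems 2 and 3. Further iterations reduce the error to order $R$.

Parts (a) and (b) need no knowledge of $R$. If a bound $R\le\bar R\le3\tau$ is available, take $t_{\max}=\lfloor\log_2(6\tau/\bar R)\rfloor$. The final estimate then has error at most $C_1\bar R$ and no false selections. It selects every variable whose slice norm is at least $C_1\bar R/\sqrt{s_k}$. Remark S1 shows that, without such a bound, no estimator can guarantee both an error of order $R$ and a support free of inactive variables.

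The proof applies to the mean of any random tensor. With i.i.d. Gaussian noise, Proposition 1(b) therefore recovers the Frobenius rate of Zhang and Han (2019), in their regime $\log p_k\asymp\log p$, using only the first term of their signal condition.

We turn to optimality. Let $\mathcal P(\bar\lambda,\bar R)$ be the class of laws satisfying (B1), $|I_k|\le s_k$, $\lambda\ge\bar\lambda>0$ and $R\le\bar R$. Let $\mathfrak M$ be the infimum of those $x$ for which some estimator has $\|\widehat\Delta-\Delta\|_F\le x$ with probability at least $1-\delta$ under every law in the class. Define $\mathfrak M_1$ in the same way for estimating $P_{U_1}$ in Frobenius norm.

**Theorem 2.** *Suppose $s_1\ge2$, $p_1\ge2s_1$, $p_2\ge2s_2$, $\delta\le\min(1/16,p^{-\gamma})$ and $0<\bar R\le\tau$. There is $c>0$, depending only on $\gamma>0$, such that the following hold.*

*(a) If $\bar\lambda\ge C_1\tau$, then*
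$$
c\bar R\le\mathfrak M\le C_1\bar R,\qquad c\bar R/\bar\lambda\le\mathfrak M_1\le\sqrt2C_1\bar R/\bar\lambda .
$$
*Moreover, no procedure recovers $I_1$ with probability $1-\delta$ under all laws in the class whose nonzero rows of $\Delta_1$ have norm at least $c\bar R/\sqrt{s_1}$.*

*(b) If $\bar\lambda\le c\tau$ and $\bar R\ge\tau\sqrt{K/n}$, then $c\tau\le\mathfrak M\le C_1\tau$ and $\mathfrak M_1\ge1/\sqrt2$.*

*The lower bounds already hold for rank-one laws that satisfy model (1).*

Thus, as $\bar\lambda$ changes by a constant factor, the minimax error can change by a factor of order $\sqrt{n/K}$.

Theorem 2 relies on rare events. The next lower bound holds at constant confidence, inside the class (A1).

Fix a tensor $G\in\mathbb R^{r_1\times r_2\times r_3}$ in which the absolute values in every slice, along every mode, sum to at most $1/4$. Suppose the $r_k$th singular value of $G_k$ is at least $2g>0$ for each $k$. For fixed ranks, $g$ can be taken constant. For equal ranks of any size, a diagonal tensor gives $g=1/8$. Let the integer $\kappa_k$ divide $s_k$ and $p_k$, with $s_k\ge\kappa_kr_k$. Put
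$$
d_k=(s_k/\kappa_k-r_k)\{r_k+\log(p_k/s_k)\},\qquad d=r+d_1+d_2+d_3 .
$$

**Theorem 3.** *Suppose $n\ge d\max(r,g^{-2})$. There is a family of laws satisfying model (1) and (A1), with $M=1$, $\sigma^2=5/4$, ranks $r_k$, $|I_k|\le s_k$, and*
$$
\lambda\ge g\sqrt\kappa,\qquad R^2\le\frac{C\kappa}n\Big\{r+\sum_k\frac{s_k}{\kappa_k}(r_k+K)\Big\},
$$
*over which*
$$
\inf_{\widehat\Delta}\sup\mathbb P\Big(\|\widehat\Delta-\Delta\|_F^2\ge\frac{c\kappa d}n\Big)\ge\frac14,\qquad
\inf_{\widehat P}\sup\mathbb P\Big(\|\widehat P-P_{U_k}\|_F^2\ge\frac{cd_k}n\Big)\ge\frac14
$$
*for $k=1,2,3$. Here $c,C>0$ are absolute constants.*

Suppose $s_k\ge2\kappa_kr_k$, $\log(p_k/s_k)\asymp K$ and $g\sqrt\kappa\ge C_1\tau$. The tensor bounds in Theorems 1 and 3 then match, including their dependence on the ranks. For fixed ranks, the squared error is of order $\sum_ks_k\kappa_{-k}K/n$. The rate (2) is attained when $\kappa_k\asymp s_k$. Hence (2) cannot be improved uniformly over (A1) and (A2), and a better bound must involve a quantity such as $R$.

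Our last result concerns the signal condition for bounded data. It is conditional on the planted clique hypothesis, in the following form.

- (PC) Fix any $\alpha\in(0,1/2)$. Plant a clique in the random graph $G(N,1/2)$ on a set that includes each vertex independently with probability $N^{-1/2-\alpha}$. No randomized polynomial-time test distinguishes this graph from $G(N,1/2)$ with the sum of its two error probabilities at most $2/3$ for all large $N$.

**Theorem 4.** *Assume (PC). Fix $a_1,a_2,a_3\in(0,1/4]$ and $\gamma\in(0,1/4)$, and let $p_k=n$, $s_k=\lfloor n^{a_k}\rfloor$ and $\delta=1/p$. Let $\mathcal Q_n$ contain the rank-one laws on $\{-1,1\}^{3n}$ that satisfy model (1), $|I_k|\le s_k$, and*
$$
\lambda\ge n^{-\gamma}\sqrt{s/n},\qquad R^2\le8(s_1+s_2+s_3)K/n .
$$
*No polynomial-time algorithm returns a unit vector $\hat u$ with $\mathbb P(|\hat u^\top U_1|\ge1/2)\ge1/2$ throughout $\mathcal Q_n$ for all large $n$. The same is true of the guarantee $\|\widehat\Delta-\Delta\|_F\le n^{-\gamma}\sqrt{s/n}/4$.*

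## 5 Discussion

The product $s_1s_2s_3$ determines how strong the signal must be. Once the signal is that strong, the accuracy is determined by the variance along the true subspaces.

Our guarantees concern a new estimator, not the algorithm of LZZ. The numerical constants are far too large for direct use, and we report no simulations. As in the theory of LZZ, the thresholds use the sparsity levels and a marginal scale. We have not determined the optimal subspace rate for each mode separately when the modes are very unbalanced. Theorem 2 also leaves open the constant at which the transition occurs.

# Supplementary Appendix

## S1 Auxiliary Lemmas

Lemmas 1 and 2 are known in substance (Diakonikolas et al., 2020; Hopkins et al., 2020), and we prove the versions we need. Lemma 3 makes the resulting bound uniform over projections, which removes the need for sample splitting across iterations.

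**Lemma 1.** *Suppose $J\subseteq\{1,\dots,K\}$ satisfies $|J|\ge0.9K$ and $\|\sum_{b\in J}(x_b-\mu)(x_b-\mu)^\top\|\le K\rho^2$, where $\rho\ge0$. Then $\|\mathrm{Fil}\{x_b\}-\mu\|\le2\rho$.*

**Proof of Lemma 1:** Consider weights in $[0,1]$ with total $W\ge0.8K$. The share $\beta$ of this weight outside $J$ is at most $1/8$, and the weight on $J$ is at least $0.7K$.

Fix a unit vector $u$, and put $y_b=\langle u,x_b-\mu\rangle$. Let $\bar y$ be the weighted mean of the $y_b$, and $\bar y_J$ their weighted mean over $J$. The variance between $J$ and its complement is at most the total variance, which gives
$$
(1-\beta)(\bar y-\bar y_J)^2\le\beta v_w.
$$
Also $\sum_Jw_by_b^2\le K\rho^2$, so $\bar y_J^2\le\rho^2/0.7$. As $u$ is arbitrary,
$$
\|m_w-\mu\|\le1.2\rho+\sqrt{v_w/7}. \tag{S1}
$$

Now let $u$ be the top eigenvector. Then $W^{-1}\sum_bw_bz_b=v_w$, while
$$
\frac1W\sum_Jw_bz_b=\frac1W\sum_Jw_b(y_b-\bar y_J)^2+(1-\beta)(\bar y_J-\bar y)^2\le\frac54\rho^2+\frac{v_w}8 .
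$$
If $v_w>4\rho^2$, the right side is below $v_w/2$. The update then removes less weight from $J$ than from its complement, which can lose at most $0.1K$ in total. So as long as every recorded $v_w$ exceeds $4\rho^2$, the total weight stays at least $0.8K$ and the loop continues.

The loop is finite, so some recorded $v_w$ is at most $4\rho^2$. Inequality (S1) now gives the claim. □

**Lemma 2.** *Let $\bar\xi_1,\dots,\bar\xi_K$ be the block averages of a random vector $\xi$ with finite covariance. Let $B$ have columns $\bar\xi_b-\mathrm E\xi$. With probability at least $1-e^{-K/1250}$, some set $J$ of at least $0.96K$ columns satisfies $\|B_J\|\le(C_0/2)\sqrt{K\nu(\xi)/n}$.*

**Proof of Lemma 2:** We use the Grothendieck–Pietsch factorization (Le et al., 2017, Theorem 3.2). It states that, for any matrix $B$ with $K$ columns and any $\eta>0$, some set $J$ of at least $(1-\eta)K$ columns satisfies
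$$
\|B_J\|\le2\|B\|_{\infty\to2}/\sqrt{\eta K}.
$$

Write $x_b$ for the columns, $\Sigma=\mathrm{Cov}(\xi)$, and $m=\lfloor n/K\rfloor\ge n/(2K)$. By duality, $\|B\|_{\infty\to2}=\sup_{\|u\|=1}\sum_b|\langle u,x_b\rangle|$. Symmetrization and contraction, with independent signs $\epsilon_b$, give
$$
\mathrm E\|B\|_{\infty\to2}\le K\sqrt{\frac{\|\Sigma\|}m}+2\,\mathrm E\Big\|\sum_b\epsilon_bx_b\Big\|
\le K\sqrt{\frac{\|\Sigma\|}m}+2\sqrt{\frac{K\operatorname{tr}\Sigma}m}\le K\sqrt{\frac{10\nu(\xi)}n}.
$$

Let $N$ be the least number of columns whose deletion gives the asserted norm bound. By Markov's inequality and the factorization with $\eta=0.01$, we have $N\le0.01K$ with probability at least $0.99$. Hence $\mathrm EN\le0.02K$.

The columns are independent, and changing one changes $N$ by at most one. McDiarmid's inequality gives $\mathbb P(N>0.04K)\le e^{-K/1250}$. □

**Lemma 3.** *In the setting of Lemma 2, fix a semi-orthogonal matrix $V$. With probability at least $1-2e^{-K/1250}$, simultaneously for all semi-orthogonal $W$,*
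$$
\|\mathrm{Fil}\{W^\top\bar\xi_b\}-W^\top\mathrm E\xi\|\le\frac{C_0}{\sqrt n}\Big\{\sqrt{\nu(V^\top\xi)}+\|W-P_VW\|\sqrt{\nu(\xi)}\Big\}.
$$

**Proof of Lemma 3:** Apply Lemma 2 to $\xi$ and to $V^\top\xi$, and let $J$ be the intersection of the two sets. Then $|J|\ge0.92K$, and $J$ does not depend on $W$. For every $W$,
$$
\|W^\top B_J\|\le\|V^\top B_J\|+\|W-P_VW\|\,\|B_J\| .
$$
Apply the deterministic Lemma 1 with $\rho=\|W^\top B_J\|/\sqrt K$. □

## S2 Proofs

### S2.1 Proof of Proposition 1

We always have $\nu(\xi)\le2K\operatorname{tr}\mathrm{Cov}(\xi)$.

For (a), the columns of $V_k$ are orthonormal and supported on $I_{-k}$. Hence $\operatorname{tr}\mathrm{Cov}(\xi_{kj})\le s_{-k}\omega^2$. Likewise $\operatorname{tr}\mathrm{Cov}(\xi_0)\le s\omega^2$. It follows that $R^2\le8\tau^2$.

For (b), use $\nu(\xi_0)\le v(r+K)$ and $\nu(\xi_{kj})\le v(r_k+K)$.

For (c), note that $\mathrm{span}(V_1)\subseteq\mathrm{span}(U_2\otimes U_3)$. Hölder's inequality gives
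$$
\mathrm E\|\xi_{1j}\|^2\le\mathrm E\big(X_j^2\|U_2^\top Y\|^2\|U_3^\top Z\|^2\big)\le rL^6\kappa_{-1}.
$$
The other modes are the same, and $\mathrm E\|\xi_0\|^2\le rL^6\kappa\le rL^6s_1\kappa_{-1}$. Summing these bounds proves (c). □

### S2.2 Proof of Theorem 1

Write $U=U_1\otimes U_2\otimes U_3$, and consider three events.

- (E1) Before thresholding, each filtered entry in Step 1 of the algorithm has error at most $e_0/(2\sqrt s)$.
- (E2) For all $k$, all $j$, and all semi-orthogonal $W$ supported on $I_{-k}$,
$$
\|\mathrm{Fil}\{(\bar T_k^b)_{[j,:]}W\}-(\Delta_k)_{[j,:]}W\|\le C_0\{R+\sqrt2\tau\|W-P_{V_k}W\|\}/\sqrt{s_k}.
$$
- (E3) For all semi-orthogonal $W$ supported on $I$,
$$
\|\mathrm{Fil}\{W^\top\mathrm{vec}\,\bar T^b\}-W^\top\mathrm{vec}\,\Delta\|\le C_0\{R+\sqrt2\tau\|W-P_UW\|\}.
$$

**Step 1: Probability of the events.** Apply Lemma 3 to each entry of $T$, to each row of each $T_k$ restricted to $I_{-k}$, and to $T$ restricted to $I$. By (B1), the corresponding values of $\nu$ are at most $2K\omega^2$, $2Ks_{-k}\omega^2$ and $2Ks\omega^2$. This yields (E1) to (E3).

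There are $p+p_1+p_2+p_3+1\le5p$ applications. The total failure probability is therefore at most $10pe^{-K/1250}\le\delta$. The rest of the proof is deterministic on these events.

**Step 2: Initialization.** By (E1), $\widehat\Delta^{(0)}$ vanishes outside $I$, and each entry in $I$ has error at most $e_0/\sqrt s$. Thus $\|\widehat\Delta^{(0)}-\Delta\|_F\le e_0$.

The accepted iterations move the estimate by at most $\sum_{t\ge1}3e_t=3e_0$ in total. The output therefore has error at most $4e_0=C_1\tau$, which is the last assertion of the theorem.

From now on assume (B2), that is, $\lambda\ge4e_0$. Weyl's inequality gives $\hat r_k=r_k$.

**Step 3: One iteration.** The condition $2^{-t}\tau\ge R/6$ is equivalent to $C_0R\le e_t/40$. Suppose it holds for some $t\ge1$. Suppose also that $\widehat\Delta^{(t-1)}$ is accepted, is supported on $I$, and has error at most $e_{t-1}=2e_t$. We show that $\widehat\Delta^{(t)}$ is accepted, is supported on $I$, and has error at most $e_t$.

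**Step 3.1: Selection.** The top $r_k$ singular values of $\widehat\Delta_k^{(t-1)}$ are at least $\lambda/2$. Hence $\widehat V_k=(\widehat\Delta_k^{(t-1)})^\top F$ for a matrix $F$ with $\|F\|\le2/\lambda$. In particular, $\widehat V_k$ is supported on $I_{-k}$. Since $P_{V_k}\Delta_k^\top=\Delta_k^\top$,
$$
\|\widehat V_k-P_{V_k}\widehat V_k\|\le4e_t/\lambda\le1/2 .
$$
So every singular value of the square matrix $O_k=V_k^\top\widehat V_k$ is at least $1/2$.

Put $A_k=\Delta_k\widehat V_k=\Delta_kV_kO_k$. By (E2) and $C_0\tau/\lambda\le1/960$,
$$
\|a_{kj}-(A_k)_{[j,:]}\|\le\frac1{\sqrt{s_k}}\Big(\frac{e_t}{40}+\frac{4\sqrt2\,e_t}{960}\Big)\le\frac{e_t}{20\sqrt{s_k}}\quad\text{for all }j. \tag{S2}
$$
The right side is the threshold in Step 2a, so $\widehat I_k^{(t)}\subseteq I_k$.

Moreover, $\|(A_k)_{[j,:]}\|\ge\|(\Delta_k)_{[j,:]}\|/2$. Every row of $\Delta_k$ with norm above $e_t/(5\sqrt{s_k})$ is therefore selected. This gives both inclusions in (c).

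**Step 3.2: Subspaces.** By (S2), each row in $I_k$ has error at most twice the threshold after thresholding. Hence $\|\widehat A_k-A_k\|_F\le e_t/10$. The $r_k$th singular value of $A_k$ is at least $\lambda/2$, so $\widehat A_k$ has rank $r_k$.

Let $Q_k$ be the projection onto the orthogonal complement of $\mathrm{span}(\widehat U_k)$. Since $Q_k\widehat A_k=0$,
$$
\|Q_k\Delta_k\|_F=\|Q_kA_kO_k^{-1}\|_F\le2\|A_k-\widehat A_k\|_F\le e_t/5. \tag{S3}
$$
The two subspaces have equal dimension, so $\|P_{\widehat U_k}-P_{U_k}\|=\|Q_kU_k\|\le e_t/(5\lambda)$.

**Step 3.3: The tensor.** Telescoping over the three modes gives
$$
\|P_{\widehat U}-P_U\|\le\frac{3e_t}{5\lambda},\qquad
\|\mathrm{vec}\,\Delta-P_{\widehat U}\mathrm{vec}\,\Delta\|\le\sum_k\|Q_k\Delta_k\|_F\le\frac{3e_t}5,
$$
where the last inequality is (S3). The matrix $\widehat U$ is supported on $I$, and so is $\widehat\Delta^{(t)}$. By (E3),
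$$
\|\widehat\Delta^{(t)}-\Delta\|_F\le\frac{3e_t}5+C_0R+\sqrt2C_0\tau\frac{3e_t}{5\lambda}\le e_t .
$$
Thus $\|\widehat\Delta^{(t)}-\widehat\Delta^{(t-1)}\|_F\le3e_t$, and the iteration is accepted. Induction proves (c).

**Step 4: The output.** Let $t_*$ be the largest $t\le t_{\max}$ with $e_t\ge40C_0R$. Proposition 1(a) gives $t_*\ge1$. Either $t_*=t_{\max}$ or $e_{t_*}<80C_0R$. Whatever happens after iteration $t_*$, the acceptance rule ensures
$$
\|\widehat\Delta-\Delta\|_F\le e_{t_*}+\sum_{t>t_*}3e_t=4e_{t_*}\le C_1\max(R,2^{-t_{\max}}\tau).
$$
This proves (a).

Now define $Q_k$ from the output basis $\widehat U_k$, which has $r_k$ columns. Then $Q_k\widehat\Delta_k=0$, so
$$
\|P_{\widehat U_k}-P_{U_k}\|_F=\sqrt2\|Q_kU_k\|_F\le\sqrt2\|Q_k\Delta_k\|_F/\lambda_k\le\sqrt2\|\widehat\Delta-\Delta\|_F/\lambda_k.
$$
This proves (b). □

### S2.3 Proof of Theorem 2

The upper bounds follow from Theorem 1 with $t_{\max}\ge\log_2(\tau/\bar R)$.

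For the lower bounds, put $\varepsilon=\log(1/\delta)/(4n)$. The conditions on $\delta$ and $n\ge K$ give
$$
c_\gamma K/n\le\varepsilon\le K/(5000n),\qquad(1-\varepsilon)^n\ge\sqrt\delta\ge4\delta ,
$$
for some $c_\gamma>0$.

Suppose two laws $\Pi,\Pi'$ both dominate $(1-\varepsilon)\Pi_0$ as measures, for some law $\Pi_0$. Their $n$-fold products then dominate $4\delta\Pi_0^n$. Of two disjoint events, one has $\Pi_0^n$-probability at most $1/2$. So if the success events of a procedure under $\Pi$ and $\Pi'$ are disjoint, it fails with probability at least $2\delta$ under one of them. It suffices to construct such pairs with well-separated parameters.

Below, $\eta,\eta',\zeta$ are independent uniform signs, and $1_S$ is the indicator vector of $S$. We take $Z=\zeta1_{S_3}$ with $|S_3|=s_3$.

**Step 1: Strong signal.** Take $|S_2|=s_2$, and disjoint sets $S_1,S_1'$ of size $\ell=\lfloor s_1/2\rfloor\ge s_1/3$. Let
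$$
Y=\eta1_{S_2},\qquad X=\eta\zeta(a1_{S_1}+a'\beta1_{S_1'}),\qquad
a=\frac{\bar\lambda}{\sqrt{\ell s_{-1}}},\quad a'=\frac{\omega\bar R}{3\tau\sqrt\varepsilon}.
$$
Under $\Pi=\Pi_0$, set $\beta=0$. Under $\Pi'$, let $\beta$ be an independent Bernoulli$(\varepsilon)$ variable.

Both laws satisfy (1) with rank one and $\lambda\ge\bar\lambda$. The entries of $T$ have standard deviation at most $\omega\bar R/(3\tau)$. Thus (B1) holds, and Proposition 1(a), applied with this smaller bound, gives $R\le\bar R$.

The two tensors are at distance
$$
x=\varepsilon a'\sqrt{\ell s_{-1}}=\frac{\bar R}3\sqrt{\frac{\varepsilon n\ell}{Ks_1}},
$$
which lies between $\sqrt{c_\gamma/27}\,\bar R$ and $\bar R$. The two mode-1 projections are at distance $\sqrt2x/\sqrt{\bar\lambda^2+x^2}\ge x/\bar\lambda$. The active sets differ, and all nonzero rows of $\Delta_1$ have norm at least $x/\sqrt{s_1}$. This proves (a).

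**Step 2: Weak signal.** For $k=1,2$, take disjoint sets $S_k,S_k'$ of size $s_k$. Put $a=\omega\sqrt\varepsilon$. Under $\Pi_0$, let
$$
X=a\zeta(\eta1_{S_1}+\eta'1_{S_1'}),\qquad Y=\eta1_{S_2}+\eta'1_{S_2'} .
$$
Under $\Pi_1$, let
$$
X=-a(1-\varepsilon)\varepsilon^{-1}\zeta\eta'1_{S_1'},\qquad Y=\eta'1_{S_2'} .
$$
Set $\Pi=(1-\varepsilon)\Pi_0+\varepsilon\Pi_1$. The rare component cancels the association on the primed block, so that
$$
\mathrm E(XY^\top\mid Z)=(1-\varepsilon)a\zeta\,1_{S_1}1_{S_2}^\top .
$$
Hence (1) holds with rank one, and $\lambda=(1-\varepsilon)a\sqrt s\ge\sqrt{c_\gamma}\,\tau/2$. Condition (B1) holds because $|Y_j|,|Z_l|\le1$ and $\mathrm EX_i^2\le a^2/\varepsilon$.

Each of $\xi_0$ and $\xi_{kj}$ contains a factor $U_1^\top X$ or $U_2^\top Y$, so it vanishes under $\Pi_1$. Under $\Pi_0$, we have $|\xi_0|\le a\sqrt s$ and $|\xi_{kj}|\le a\sqrt{s_{-k}}$. Therefore
$$
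R^2\le8Ka^2s/n=8\varepsilon\tau^2\le\tau^2K/n\le\bar R^2 ,
$$
and $\Pi\in\mathcal P(\bar\lambda,\bar R)$ for small enough $c$.

Define $\Pi'$ by exchanging the primed and unprimed blocks, which leaves $\Pi_0$ unchanged. The two tensors are at distance $\sqrt2\lambda$, and the two mode-1 projections are at distance $\sqrt2$. This proves (b). □

**Remark S1.** In Step 1, take $a'=\omega\sqrt\varepsilon$ instead. Compare $\beta\equiv1$ with the law in which $\beta$ equals $1$ with probability $1-\varepsilon$, and equals $-(1-\varepsilon)/\varepsilon$ otherwise. Both laws satisfy (B1) and (B2). Under the first, $R=0$ and the rows in $S_1'$ are active. Under the second, these rows are inactive. So no estimator can have, with probability $1-\delta$ under all such laws, both an error of order $R$ and a support contained in $I$.

### S2.4 Proof of Theorem 3

Steps 1 to 3 treat the case $\kappa_1=\kappa_2=\kappa_3=1$. Step 4 gives the general case.

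**Step 1: The laws.** Place $G$ in the leading corner of a $p_1\times p_2\times p_3$ array. We use tensors $\Delta=G+H$, where $\|H\|_F\le\min\{g,1/(4\sqrt r)\}$ and $H$ is of one of two types.

- A core perturbation is supported on the same corner as $G$.
- A mode-$k$ perturbation appends the rows $BQ^\top$ below $G_k$. Here $B$ is $(p_k-r_k)\times r_k$, and $Q$ is an orthonormal basis of the row space of $G_k$.

In both cases $\Delta$ has ranks $r_1,r_2,r_3$, and $\lambda\ge g$.

For a core or mode-1 perturbation, let all coordinates of $Y$ and $Z$ be independent uniform signs. Put $\mu_j=\sum_{a,b}\Delta_{jab}Y_aZ_b$, so that $|\mu_j|\le1/2$. Given $(Y,Z)$, let the $X_j$ be independent signs with means $\mu_j$. Then $\mathrm ET=\Delta$ and $\mathrm E(XY^\top\mid Z)=\Delta\times_3Z^\top$, so (1) holds. Mode 2 is symmetric.

For mode 3, let all coordinates of $X$ and $Y$ be independent uniform signs. Define $\mu$ analogously, and let $Z$ equal $\mu$ plus independent standard Gaussian noise. Again $\mathrm ET=\Delta$. The conditional law of $(X,Y)$ given $Z$ is proportional to $\exp(\langle Z,\mu\rangle-\|\mu\|^2/2)$. It depends on $Z$ only through $U_3^\top Z$, since $\mu\in\mathrm{span}(U_3)$. It also leaves all inactive coordinates as independent uniform signs. So (1) holds here too.

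In every case, (A1) holds with $M=1$ and $\sigma^2=5/4$. For signs with means in $[-1/2,1/2]$, and for unit-variance Gaussians, the Kullback–Leibler divergence is at most twice the squared difference of the means. Two laws of the same type therefore satisfy
$$
\mathrm{KL}\le2\,\mathrm E\|\mu-\mu'\|^2=2\|H-H'\|_F^2. \tag{S4}
$$

**Step 2: The noise level.** We use the notation of mode 1. We only use that, given $(Y,Z)$, the coordinates of $X-\mu$ are independent and centered, with variance at most one. The calculation therefore covers all three modes.

A matrix whose absolute row and column sums are at most $1/4$ has norm at most $1/4$. Together with the bound on $H$, this gives $\|\Delta_k\|\le1/2$ for all $k$, and $\|\Delta\times_3Z^\top\|\le1/2$. Since $\mu=(\Delta\times_3Z^\top)Y$ involves only $r_2$ coordinates of $Y$, we have $\|\mu\|^2\le r_2/4$. Also $\mathrm E\|\mu\|^2=\|\Delta\|_F^2\le r_1/4$.

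For matrices $F$ of the appropriate size with $\|F\|_F=1$,
$$
\mathrm E\{X_j^2(Y^\top FZ)^2\}\le\tfrac54,\qquad
\mathrm E\{Y_j^2(X^\top FZ)^2\}\le1+\mathrm E\|(\Delta\times_3Z^\top)^\top FZ\|^2\le\tfrac54 .
$$
The same holds with $Y$ and $Z$ exchanged. Hence $\nu(\xi_{kj})\le\frac54(r_k+K)$.

For the core, $\mathrm E\|\xi_0\|^2\le r_2r_3(r_1+\mathrm E\|\mu\|^2)\le\frac54r$. Conditioning on $(Y,Z)$ gives $\|\mathrm{Cov}(\xi_0)\|\le1+r_2/4\le2s_2$. These estimates give the stated bound on $R$.

**Step 3: Packing.** For $D\ge1$ and $q\ge2$, the Gilbert–Varshamov bound gives a code in $\{1,\dots,q\}^D$ with Hamming distance at least $D/4$ and size at least $q^{D/6}$. Put $h^2=(\log q)/(200n)$. We encode its words in three ways.

1. With $D=r$ and $q=2$, fill a core perturbation with entries $\pm h$.
2. With $D=(s_k-r_k)r_k$ and $q=2$, fill the first $s_k-r_k$ rows of $B$ with entries $\pm h$.
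3. With $D=s_k-r_k$ and $q=\lfloor p_k/s_k\rfloor$, form $D$ disjoint groups of $q$ rows of $B$. Put $h$ in the first column of one row in each group.

Cases with $D=0$ or $q=1$ are omitted. In each family, $|I_k|\le s_k$ and $\|H\|_F^2=Dh^2\le d/(200n)$, so the requirement of Step 1 holds. Distinct members satisfy $\|H-H'\|_F^2\ge Dh^2/2$.

By (S4), the $n$-sample divergences are at most $8nDh^2$. This is at most a quarter of the logarithm of the code size. Every test among the members therefore errs with probability at least $1/4$ under some member. This follows from Fano's inequality, or from Pinsker's inequality if the code has fewer than four words.

Thus the squared error is at least $cD(\log q)/n$ with probability at least $1/4$ under some member. The largest $D\log q$ among the families is at least a constant multiple of $d$, which proves the tensor bound.

For the subspace bound, take two mode-$k$ members, with matrices $B,B'$ and mode-$k$ projections $P,P'$. Let $N=[-B'(G_kQ)^{-1},\ \mathrm{Id}]$. Then $\|N\|\le2$, $NP'=0$ and $N\Delta_k=(B-B')Q^\top$. Consequently,
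$$
\|H-H'\|_F=\|N(P-P')\Delta_k\|_F\le\|P-P'\|_F .
$$
The same testing argument, applied to families 2 and 3, gives the bound $cd_k/n$.

**Step 4: Collinearity.** Carry out the construction with dimensions $p_k/\kappa_k$ and sparsities $s_k/\kappa_k$, keeping the same $K$. Then repeat every coordinate of modality $k$ exactly $\kappa_k$ times.

This preserves (1), (A1), the divergences and the distances between projections. It multiplies tensor distances, singular values and $\xi_0$ by $\sqrt\kappa$, and it multiplies $\xi_{kj}$ by $\sqrt{\kappa_{-k}}$. All the assertions follow. □

### S2.5 Proof of Theorem 4

Given a graph on $N$ vertices, put $n=\lfloor N/4\rfloor$ and $q=N^{-1/2-\gamma/2}$. Choose disjoint vertex sets $B_0,B_1,B_2,B_3$ with $|B_0|=n$ and $|B_k|=\lfloor s_k/(2q)\rfloor$ for $k=1,2,3$. For large $N$, these sizes are at most $n$. Code edges as $+1$ and non-edges as $-1$.

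For each vertex in $B_0$, take its adjacency vectors to $B_1,B_2,B_3$, and pad each to length $n$ with fresh uniform signs. Multiply the three vectors by $\eta$, $\eta'$ and $\eta\eta'$, where $\eta,\eta'$ are fresh uniform signs. This produces $n$ observations $(X,Y,Z)$.

**Step 1: The law of the sample.** Suppose a clique is planted with inclusion probability $q$, and condition on its intersections $S_k$ with $B_k$ for $k=1,2,3$. The observations are then i.i.d. With probability $1-q$, an observation is uniform. With probability $q$, it equals $\eta$, $\eta'$, $\eta\eta'$ on $S_1,S_2,S_3$ respectively, and is uniform elsewhere. Hence
$$
\Delta=q\,1_{S_1}\circ1_{S_2}\circ1_{S_3}.
$$
Moreover, $\mathrm E(XY^\top\mid Z)$ is $1_{S_1}1_{S_2}^\top$ times a function of $1_{S_3}^\top Z$, so (1) holds.

With probability tending to one, $s_k/4\le|S_k|\le s_k$ for all $k$. In that case $\lambda\ge q\sqrt s/8\ge n^{-\gamma}\sqrt{s/n}$ for large $N$. Since $s_{-k}\le\sqrt n$, we also have
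$$
\mathrm E\xi_{kj}^2\le1+qs_{-k}\le2,\qquad \mathrm E\xi_0^2\le1+qs\le2s_1.
$$
The law therefore belongs to $\mathcal Q_n$.

**Step 2: The test.** Suppose the estimator $\hat u$ exists, and let $x$ be its restriction to the coordinates in $B_1$. Let $W$ be the signed adjacency matrix within $B_1$, with zero diagonal. These edges were not used to compute $x$.

Conditionally on $x$ and the clique, $x^\top Wx$ has variance at most $2$. Its mean is zero when no clique is planted. When a clique is planted, $|S_1|\ge s_1/4$ and $|\hat u^\top U_1|\ge1/2$, its mean is
$$
\Big(\sum_{j\in S_1}x_j\Big)^2-\sum_{j\in S_1}x_j^2\ge s_1/16-1 .
$$
Declare a clique when $x^\top Wx>\sqrt{s_1}$. By Chebyshev's inequality, the two error probabilities sum to at most $1/2+o(1)$. This contradicts (PC).

Finally, suppose $\|\widehat\Delta-\Delta\|_F\le\lambda/4$. The top left singular vector $\hat u$ of $\widehat\Delta_1$ then satisfies $\|\hat u^\top\Delta_1\|\ge\lambda/2$, so $|\hat u^\top U_1|\ge1/2$. The second assertion thus follows from the first. □
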